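# Online learning in MDPs with one number of side information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how regret grows with the number of states in the MDPs with side information of Abbasi-Yadkori and Neu (2014). We consider the smallest case, where the features are scalars and the side information is i.i.d. This model has as many unknowns as an ordinary MDP, whose optimal regret scales as $\sqrt{|\mathcal S||\mathcal A|T}$.

We show that this rate is unattainable, however close to constant the slope of the link function is required to be. Every algorithm has worst-case regret $\widetilde\Omega(|\mathcal S|^{\alpha}\sqrt{|\mathcal A|T})$, where $\alpha=(5+\sqrt5)/10>0.723$. We also give an algorithm that attains the exponent $3/4$. Earlier bounds placed the exponent between $1/2$ and $1$.

## 1 Introduction

We study the price of side information in online learning of finite Markov decision processes (MDPs). In the model of Abbasi-Yadkori and Neu (2014), each transition probability is a known link function applied to an unknown linear function of $n$ features. Mean rewards depend in the same way on $m$ features. They prove a regret bound of $\widetilde{\mathcal O}(L|\mathcal S|^2|\mathcal A|(n+m)\sqrt T)$ for $T$ episodes of length $L$.

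For example, think of a course of treatment in which each patient arrives with a single risk score, drawn independently from a fixed population. This is the case $n=m=1$. There is one unknown number per transition and per reward, just as in an MDP without side information. Abbasi-Yadkori and Neu use this case to compare their bound with that of UCRL2 (Jaksch et al., 2010), which is linear in $|\mathcal S|$. They attribute the difference to the difficulty of estimation under a nonlinear link. Without side information, the optimal exponent of $|\mathcal S|$ is now known to be $1/2$ (Azar et al., 2017). With it, the best bounds we know have exponent $1$ from above and $1/2$ from below (Modi and Tewari, 2020).

In this paper, we show that neither value is correct. The exponent lies between
$$\alpha=\frac12+\frac1{2\sqrt5}=0.7236\ldots\qquad\text{and}\qquad\frac34 .$$
The lower bound (Theorem 1) holds for links with slope in $[1-\eta,1+\eta]$, for any fixed $\eta>0$. The upper bound (Theorem 2) improves to $1/2$ when the link is exactly affine.

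The lower bound hides a phase in each parameter, below the resolution of the data. The link turns these phases into a perturbation whose mean is positive for one value of the side information and zero for all others. The size of this mean depends on a geometric question: how short can a curve in $\ell_\infty^M$ be if its convex hull contains all $M$ coordinate vectors? Visiting them takes length of order $M$. We construct a curve of length $\mathcal O(M^{\tau}\log M)$, where $\tau=(\sqrt5-1)/2$.

## 2 Background

A loop-free episodic MDP has a finite action set $\mathcal A$ and a finite state set $\mathcal S$, partitioned into layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_L$. An action taken in layer $l<L$ yields a reward in $[0,1]$ and a successor in layer $l+1$. We write $z=(s,a)$ for a state-action pair. A policy is a map $\pi:\mathcal S\to\mathcal A$. Its expected total reward from $s$ is $V^\pi(s)$, and $\mu^\pi(z)$ is the probability that it visits $z$. The optimal value functions are $V^*$ and $Q^*$.

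We write $[M]=\{1,\dots,M\}$, and $e_g$ is the $g$th coordinate vector. The letters $c,C$ denote positive absolute constants. The symbols $\widetilde{\mathcal O}$ and $\widetilde\Omega$ hide polylogarithmic factors in the problem parameters. The number $\tau$ satisfies $\tau^2=1-\tau$ and $1+2\tau=\sqrt5$.

## 3 The learning problem

Side information $x\in D$ determines an MDP through two scalar features $\varphi(x)$ and $\psi(x)$:
$$P_x(s'|z)=\sigma\big(\varphi(x)\,\theta_*(s',z)\big),\qquad r_x(z)=\sigma\big(\psi(x)\,\lambda_*(z)\big).$$
Here $s'$ ranges over the next layer and $r_x$ is the mean reward. The transition probabilities must sum to one for every $x\in D$. The learner knows $D,\varphi,\psi$ and $\sigma$, but not $\theta_*$ or $\lambda_*$. We use the conditions of Abbasi-Yadkori and Neu (2014), with intervals as parameter sets.

**Assumption 1.** The features are bounded, and the parameters lie in known bounded intervals $\Theta$ and $\Lambda$ that contain zero. The link $\sigma:\mathbb R\to[0,1]$ is continuously differentiable and $k_\sigma$-Lipschitz. It satisfies $\dot\sigma\ge c_\sigma>0$ on the interval $\mathcal I$ formed by all products $\varphi(x)\theta$ and $\psi(x)\lambda$ with $x\in D$, $\theta\in\Theta$, $\lambda\in\Lambda$.

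Put $\kappa=k_\sigma/c_\sigma$ and $\zeta=\inf_{\mathcal I}\sigma$. We have $\zeta>0$, because $\dot\sigma$ vanishes at any zero of $\sigma$.

The values $x_1,\dots,x_T$ are i.i.d. In episode $t$, the learner sees $x_t$, chooses a policy $\pi_t$, possibly at random, and observes the trajectory and rewards. Its regret is
$$\mathfrak R_T=\sum_{t=1}^T\big(V^*_{x_t}(s_0)-V^{\pi_t}_{x_t}(s_0)\big).$$
A lower bound in this setting also applies to arbitrary sequences of side information. By padding the features with zeros, it applies to all $n,m\ge1$.

## 4 Construction

The hard problems are built from the following curve, which we construct in Section 6.

**Lemma 1.** Let $M\ge4$ be a power of two. There is a continuously differentiable, $1$-periodic map $\gamma:\mathbb R\to\mathbb R^M$ with
$$\gamma(0)=\dot\gamma(0)=0,\qquad\|\dot\gamma(\omega)\|_\infty\le1,\qquad\|\gamma(\omega)\|_\infty\le M^{-\tau}\quad\text{for all }\omega,$$
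and there are finitely supported distributions $\nu_1,\dots,\nu_M$ on $[0,1)$ with
$$\int\gamma\,d\nu_g=\Delta e_g\quad\text{for all }g,\qquad\text{where }\ \frac{cM^{-\tau}}{\log M}\le\Delta\le M^{-\tau}.$$

Fix $\eta\in(0,1/2]$, a large even integer $W=2w$, an action set with $|\mathcal A|\ge2$, and $T\ge W^3|\mathcal A|$. Let $M$ be the largest power of two not exceeding $w^{1/\sqrt5}$. Set
$$L=\lceil\log_2W\rceil+2,\quad R=L+2,\quad K=W|\mathcal A|,\quad N=\frac{64T}{K},\quad\delta=\frac1{6R}\sqrt{\frac wN}.$$
Each of the layers $1,\dots,L$ has $W$ states. The features are $\varphi(x)=x$ and $\psi(x)=1$. The side information is uniform on the points
$$x^{(g)}=1-\frac{M+g}{32LM},\qquad g\in[M].$$

**The link.** Define an odd function $h$ by setting
$$h\Big(x^{(g)}\big(\tfrac14+\delta\vartheta\big)\Big)=\frac{\eta\delta}2\,\gamma_g(\vartheta)\qquad\text{for }g\in[M],\ \vartheta\in[0,R],$$
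and $h=0$ elsewhere on $[0,\infty)$. For large $W$, the condition on $T$ gives $\delta R\le1/(128LM)$. The $M$ intervals in this definition are therefore disjoint and lie in $(0,1/2)$. Since $\gamma$ and $\dot\gamma$ vanish at the integers, $h$ is continuously differentiable. Also, $|\dot h|\le\eta$.

Take $\Theta=[-1/W,\,1-1/W]$ and $\Lambda=\mathcal I=x^{(1)}\Theta$, and let
$$\sigma(u)=u+\frac{1+h(Wu)}W\qquad\text{for }u\in\mathcal I.$$
On $\mathcal I$, this function takes values in $(0,1)$ and has slope in $[1-\eta,1+\eta]$. Extend it to a continuously differentiable map $\mathbb R\to[0,1]$ with slope in $[0,1]$ outside $\mathcal I$. Assumption 1 then holds, and $\zeta\ge1/(32LW)$.

**Routing.** Label the states of layers $1,\dots,L-2$ by residues modulo $W$, label $s_0$ by $0$, and number the actions. In layers $0,\dots,L-3$, the *intended successor* of $(j,a)$ is $2j+(a\bmod2)$. It has parameter $1-1/W$, and all other successors have parameter $-1/W$. Thus the learner moves to the intended successor with probability $x$, and to a uniformly random state otherwise.

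We call the $K$ state-action pairs of layer $L-2$ *arms*. Any given arm can be reached with probability at least $x^{L-2}\ge15/16$.

**Arms.** Label layer $L-1$ by pairs $(i,Y)\in[w]\times\{-1,1\}$. An arm $z$ has unknown numbers $\vartheta_1,\dots,\vartheta_w\in[0,R]$, and
$$\theta_*((i,Y),z)=\frac YW\Big(\frac14+\delta\vartheta_i\Big).$$
Since $h$ is odd, the probabilities of $(i,1)$ and $(i,-1)$ sum to exactly $1/w$. So a sample of the arm consists of a uniform index $i$ and a sign $Y$. Under $x^{(g)}$,
$$\mathbb E[Y\mid i]=\frac{x^{(g)}}4+\delta\Big(x^{(g)}\vartheta_i+\frac\eta2\gamma_g(\vartheta_i)\Big)\in[0,1/2].\tag{1}$$
The reward is $1/2+Y/4$ in state $(i,Y)$, and $1/4$ in earlier layers. The final transition is uniform, with all parameters zero.

**The prior.** For a phase $\omega\in[0,1)$, draw $U_1,\dots,U_{R-1}$ independently and uniformly from $[0,1)$. Choose $U_R\in[0,1)$ so that $U_1+\dots+U_R\equiv\omega\pmod1$, and let $\rho_\omega$ be the law of this sum. Any $R-1$ of the summands are independent and uniform. Hence
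$$\text{the moments of }\rho_\omega\text{ of order less than }R\text{ do not depend on }\omega.\tag{2}$$

An *ordinary* arm has independent $\vartheta_i\sim\rho_0$, so that $\gamma(\vartheta_i)=0$. An arm of *type $g$* has, independently for each $i$, a phase $\omega_i\sim\nu_g$ and then $\vartheta_i\sim\rho_{\omega_i}$. In this case $\gamma(\vartheta_i)=\gamma(\omega_i)$.

We choose distinct arms $z_1,\dots,z_M$ uniformly at random. Arm $z_g$ has type $g$, and all other arms are ordinary. Given the types, different arms are drawn independently.

## 5 Analysis

Our main result is the following lower bound.

**Theorem 1.** For every $\eta\in(0,1/2]$ there is a number $W_0$ with the following property. Let $W\ge W_0$ be even, $2\le|\mathcal A|\le\exp(W^{1/3})$ and $T\ge W^3|\mathcal A|$. The problems of Section 4 have $n=m=1$, $|\mathcal S|=1+LW$ and $L=\mathcal O(\log|\mathcal S|)$. They share one link, whose slope on $\mathcal I$ lies in $[1-\eta,1+\eta]$. For every algorithm, one of these problems gives
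$$\mathbb E\,\mathfrak R_T\ge\frac{c\,\eta}{\log^3|\mathcal S|}\;|\mathcal S|^{\alpha}\sqrt{|\mathcal A|T},\qquad\alpha=\frac{5+\sqrt5}{10}.$$

The proof rests on one more lemma. A *$g$-test* is a procedure that watches the side information and decides adaptively when to sample a single arm. It takes at most $N$ samples, of which at most $N/M$ are taken under $x^{(g)}$.

**Lemma 2.** For large $W$, the laws of the transcript of any $g$-test on an ordinary arm and on an arm of type $g$ are within $1/8$ in total variation.

*Proof.* We introduce a *decoupled* arm. It has $\omega_i\sim\nu_g$ and $\vartheta_i\sim\rho_0$, all independent. It answers according to (1), with $\gamma(\vartheta_i)$ replaced by $\gamma(\omega_i)$. The same replacement leaves an arm of type $g$ unchanged.

*Step 1: type $g$ versus decoupled.* We change the conditional law of $\vartheta_i$ from $\rho_{\omega_i}$ to $\rho_0$, one index at a time. Fix $i$, and condition on $\omega_i$ and on the variables of all other indices. Let the $u$th sample be $(i_u,Y_u)$, taken under $x^{(g_u)}$, and put $a_u=x^{(g_u)}/4$.

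Let $\mathbb Q$ be the law of the transcript when signs with index $i$ have mean $a_u$. If $\vartheta_i=\vartheta$, the likelihood ratio with respect to $\mathbb Q$ is
$$\prod_{u\le N}\big(1+Z_ud_u(\vartheta)\big),$$
where
$$Z_u=\mathbb I_{\{i_u=i\}}\frac{Y_u-a_u}{1-a_u^2},\qquad d_u(\vartheta)=\delta\Big(x^{(g_u)}\vartheta+\frac\eta2\gamma_{g_u}(\omega_i)\Big).$$
We set $Z_u=0$ for samples that are not taken. Under $\mathbb Q$, given everything that precedes the $u$th outcome, $Z_u$ has mean zero and variance at most $2/w$. The factor $d_u(\vartheta)$ is already determined at that point, and $|d_u(\vartheta)|\le2\delta R$.

Let $\Sigma_{j,u}$ be the $j$th elementary symmetric polynomial in $Z_1d_1,\dots,Z_ud_u$. Then
$$\Sigma_{j,u}=\Sigma_{j,u-1}+\Sigma_{j-1,u-1}Z_ud_u.$$
These increments are orthogonal, so induction on $j$ gives
$$\mathbb E_{\mathbb Q}\Sigma_{j,u}^2\le(8\delta^2R^2N/w)^j\le4^{-j}.$$

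The likelihood ratio is $\sum_j\Sigma_{j,\lfloor N\rfloor}$. For a fixed transcript, its $j$th term is a polynomial in $\vartheta$ of degree at most $j$. By (2), the terms with $j<R$ have the same integral under $\rho_{\omega_i}$ and $\rho_0$. Changing one index therefore costs at most $\sum_{j\ge R}2^{-j}=2^{1-R}$ in total variation. Changing all indices costs at most $w2^{1-R}\le1/16$.

*Step 2: decoupled versus ordinary.* The vector $(\vartheta_i)$ has the same law in both cases, so we condition on it. Call the resulting laws $\mathbb P'$ and $\mathbb P_0$, respectively, and put
$$\Gamma=N\delta^2M^{-2\tau}.$$
The Kullback–Leibler divergence between two signs with means $a,b\in[0,1/2]$ is at most $\frac43(a-b)^2$. By the chain rule, $\mathrm{KL}(\mathbb P'(\cdot|\omega)\,\|\,\mathbb P_0)\le\Gamma$ for every phase vector $\omega$. Hence the mutual information between $\omega$ and any initial part of the transcript is at most $\Gamma$.

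The likelihood factorizes over indices, so the posterior of $\omega$ is a product distribution. Let $H_{i,u}$ be the divergence of the posterior of $\omega_i$ from $\nu_g$ just before sample $u$, or at the end if that sample is not taken. We have shown that $\mathbb E'\sum_iH_{i,u}\le\Gamma$.

By Lemma 1 and Pinsker's inequality, the posterior mean of $\gamma_{g_u}(\omega_i)$ has absolute value at most
$$M^{-\tau}\Big(\mathbb I_{\{g_u=g\}}+\sqrt{2H_{i,u}}\Big).$$
Given $i_u=i$, the predictive means of $Y_u$ under $\mathbb P'$ and $\mathbb P_0$ differ by $\eta\delta/2$ times this posterior mean. The index $i_u$ is uniform. A second use of the chain rule, summing over the samples taken, gives
$$\mathrm{KL}(\mathbb P'\|\mathbb P_0)\le\delta^2M^{-2\tau}\,\mathbb E'\sum_{u}\Big(\mathbb I_{\{g_u=g\}}+\frac1w\sum_iH_{i,u}\Big)\le\frac\Gamma M+\frac{\Gamma^2}w.$$

Our choice of $M$ gives $M^2\le w\le5M^{1+2\tau}$. Thus $\Gamma=wM^{-2\tau}/(36R^2)\le M/R^2$, and the divergence is at most $2/R^2$. The total variation distance is at most $1/R$, which is at most $1/16$ for large $W$. ∎

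We can now prove the lower bound.

*Proof of Theorem 1.* It suffices to bound the expected regret under the prior. We first show that the learner often misses $z_g$ when the side information is $x^{(g)}$.

Fix $g$ and condition on the identities of the arms $z_{g'}$ with $g'\ne g$. Then $z_g$ is uniform on a set $\mathcal U$ of at least $K/2$ arms. Write $\mathbb P_z$ for the law given $z_g=z$, and $\mathbb P_\emptyset$ for the law when all arms in $\mathcal U$ are ordinary.

Let $\mathcal E_z$ be the event that $z$ is sampled more than $N$ times in total, or more than $N/M$ times under $x^{(g)}$. By Markov's inequality,
$$\frac1{|\mathcal U|}\sum_{z\in\mathcal U}\mathbb P_\emptyset(\mathcal E_z)\le\frac{2T}{|\mathcal U|N}\le\frac1{16}.$$
A $g$-test can decide whether $\mathcal E_z$ occurs. It simulates the learner, the routing and the other arms, and stops when the learner is about to exceed either budget. By Lemma 2, the average of $\mathbb P_z(\mathcal E_z)$ over $\mathcal U$ is at most $3/16$.

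Let $T_g$ be the number of episodes with side information $x^{(g)}$. It is binomial with mean $T/M$. The number of these episodes that visit $z_g$ is at most $N/M+T_g\mathbb I_{\mathcal E_{z_g}}$. Its expectation is therefore at most
$$\frac NM+\frac3{16}\cdot\frac TM+\mathbb E\Big|T_g-\frac TM\Big|\le\frac TM\Big(\frac{64}K+\frac3{16}+\sqrt{\frac MT}\Big)\le\frac7{16}\cdot\frac TM.\tag{3}$$

We next show that these misses are costly. Let $\bar Y_z(g)$ be the average of (1) over $i$ for arm $z$, and put $\varepsilon=\eta\delta\Delta/2$. By (2) and Lemma 1, given the types, $\bar Y_z(g)$ has mean $y_g+\varepsilon\mathbb I_{\{z=z_g\}}$, where $y_g$ does not depend on $z$. It is an average of $w$ independent terms, each confined to an interval of length $2\delta R$. Hoeffding's maximal inequality gives
$$\mathbb E\max_z\big|\bar Y_z(g)-y_g-\varepsilon\mathbb I_{\{z=z_g\}}\big|\le\delta R\sqrt{\frac{2\log(2K)}w}\le\frac\varepsilon8.\tag{4}$$
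The last step holds for $W\ge W_0$, because $\sqrt{\log(2K)}=\mathcal O(W^{1/6})$, while
$$\sqrt w\,\Delta\ge\frac{c\,w^{1/2-\tau/\sqrt5}}{\log w}=\frac{c\,w^{1/(2\sqrt5)}}{\log w}.\tag{5}$$

Under $x^{(g)}$, the value of a policy is a constant plus one quarter of the expected $\bar Y_z(g)$ at the arm it reaches. Some policy reaches $z_g$ with probability at least $15/16$. Combining (3) and (4),
$$\mathbb E\,\mathfrak R_T\ge\frac{\varepsilon T}4\Big(\frac{15}{16}-\frac7{16}-\frac14\Big)=\frac{\varepsilon T}{16}=\frac{\eta\,\sqrt w\,\Delta\,\sqrt{KT}}{1536\,R}.$$
The theorem follows from (5), $K=W|\mathcal A|$ and $W=(|\mathcal S|-1)/L$. ∎

## 6 A short curve with a large convex hull

We express $e_g$ as a telescoping sum of increasingly coarse equality tests. Each test fingerprints the previous one with a Reed–Solomon code, as in Kautz and Singleton (1964) and in code concatenation (Forney, 1966). We choose the alphabet sizes so that all levels contribute about the same length to the curve.

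*Proof of Lemma 1.* Write $M=2^a$, and let $J$ be the least integer with $a\tau^{2J}\le1$. Put
$$p_j=2^{\lceil a\tau^{2j}\rceil},\qquad j=0,\dots,J.$$
Then $p_0=M$ and $p_J=2$. Since $\tau^{-2}<3$, we have $p_j\le p_{j+1}^3$. We can therefore assign distinct polynomials $f_{j,y}$ of degree at most two over the field $\mathbb F_{p_{j+1}}$ to the elements $y\in\mathbb F_{p_j}$.

Identify $[M]$ with $\mathbb F_{p_0}$. For independent uniform $\xi_j\in\mathbb F_{p_j}$, define
$$F_0(g)=g,\qquad F_{j+1}(g)=f_{j,F_j(g)}(\xi_{j+1}),\qquad C_j(g,g')=\mathbb P\big[F_j(g)=F_j(g')\big].$$

At level $j$ we define one vector $v\in\mathbb R^M$, called an *atom*, for each value of $(\xi_1,\dots,\xi_j)$ and each $y\in\mathbb F_{p_j}$:
$$v(g')=\begin{cases}-\mathbb I_{\{F_j(g')\ne y\}}\ \mathbb P_{\xi_{j+1}}\big[f_{j,y}(\xi_{j+1})=f_{j,F_j(g')}(\xi_{j+1})\big],&j<J,\\[2pt]\mathbb I_{\{F_J(g')=y\}},&j=J.\end{cases}$$

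Fix $g$, and average the level-$j$ atoms with $y=F_j(g)$ over $(\xi_1,\dots,\xi_j)$. The result is $C_j(g,\cdot)-C_{j+1}(g,\cdot)$ for $j<J$, and $C_J(g,\cdot)$ for $j=J$. These averages sum to $C_0(g,\cdot)=e_g$. Hence
$$e_g/(J+1)\text{ is a convex combination of atoms.}\tag{6}$$

Level $j$ has $(p_1\cdots p_j)\,p_j$ atoms. Two distinct polynomials of degree at most two agree in at most two points. So for $j<J$, each atom has $\|v\|_\infty\le2/p_{j+1}$. From $\tau^2=1-\tau$ we get
$$(\tau^2+\tau^4+\dots+\tau^{2j})+(\tau^{2j}-\tau^{2j+2})=(\tau-\tau^{2j+1})+\tau^{2j+1}=\tau.$$
The norms at level $j<J$ therefore sum to at most $2^{j+2}M^\tau$. Level $J$ has at most $2^{J+1}M^\tau$ atoms, each of norm at most one. Altogether,
$$\sum_v\|v\|_\infty\le Z,\qquad\text{where }Z=(J+1)2^{J+1}M^\tau.$$

Give each nonzero atom its own subinterval $[\omega_v,\ \omega_v+\|v\|_\infty/Z)$ of $[0,1)$. On that subinterval, set
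$$\gamma(\omega)=\frac v{\pi Z}\,\sin^2\frac{\pi Z(\omega-\omega_v)}{\|v\|_\infty}.$$
Set $\gamma=0$ on the rest of $[0,1)$ and extend periodically.

This map is continuously differentiable, with $\gamma(0)=\dot\gamma(0)=0$, $\|\dot\gamma\|_\infty\le1$ and $\|\gamma\|_\infty\le1/(\pi Z)\le M^{-\tau}$. It passes through $v/(\pi Z)$ for every atom $v$. By (6), the distributions $\nu_g$ exist with $\Delta=1/(\pi Z(J+1))$. Finally, $\tau^{-2(J-1)}<a$ and $\tau^{-2}>2$ imply $(J+1)^22^J=\mathcal O(a)$, which gives the lower bound on $\Delta$. ∎

## 7 A nearly matching algorithm

We now show that the exponent in Theorem 1 cannot be raised above $3/4$.

**Theorem 2.** Under Assumption 1, there is an algorithm for the problem of Section 3 with
$$\mathbb E\,\mathfrak R_T=\widetilde{\mathcal O}\Big(\kappa L^3|\mathcal S|^{3/4}\sqrt{|\mathcal A|T}+\kappa^2L^3|\mathcal A|\big(|\mathcal S|^{5/2}+\zeta^{-3}\big)\Big).$$
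If $\sigma$ is affine on $\mathcal I$, the exponent $3/4$ can be replaced by $1/2$.

On the problems of Section 4, this bound is $\widetilde{\mathcal O}(|\mathcal S|^{3/4}\sqrt{|\mathcal A|T})$ once $T\ge|\mathcal S|^5|\mathcal A|$.

The algorithm replaces each one-parameter model by a linear model of dimension about $\sqrt{|\mathcal S|}$. The resulting estimates are nearly unbiased, so their errors largely cancel across successors. Throughout, $\ell=3\log(2|\mathcal S||\mathcal A|T)$.

**Rescaling.** Normalize the features so that their absolute values have supremum one. Then $\Theta$ has length at most $1/c_\sigma$, and $|\sigma(\varphi(x)\theta)-\sigma(0)|\le\kappa|\varphi(x)|$. The same holds for rewards.

Partition $D$ by the signs and dyadic sizes of the two features, merging all sizes below $\zeta/(2\kappa L|\mathcal S|T)$. Run a separate learner on each of the $\widetilde{\mathcal O}(1)$ parts. Each learner sees i.i.d. side information. When a feature is in the merged range, we use the constant $\sigma(0)$ for the corresponding estimates, which meets every accuracy requirement below. After rescaling, we may thus assume $\varphi,\psi\in[1/2,1]$.

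**Confidence intervals.** Consider $N$ visits to a pair $z$, with side information $x_u$ and successors $s'_u$. Let $i$ be a possible successor, and let $\bar p_i\ge\sup_xP_x(i|z)$. By Freedman's inequality, the set
$$\Big\{\theta\in\Theta:\ \Big|\sum_{u\le N}\big(\mathbb I_{\{s'_u=i\}}-\sigma(\varphi(x_u)\theta)\big)\Big|\le\sqrt{2N\bar p_i\ell}+\ell\Big\}\tag{7}$$
contains $\theta_*(i,z)$ except with probability $2e^{-\ell}$. This set is an interval of length at most $4(\sqrt{2N\bar p_i\ell}+\ell)/(c_\sigma N)$. If it is empty, we replace it by $\{0\}$. The same construction estimates $r_x(z)$ within $C\kappa\ell/\sqrt N$ for all $x$.

**Warm-up.** Uniformly random play visits each pair with probability at least $\zeta/|\mathcal A|$. We play in this way for $\widetilde{\mathcal O}(\kappa^2L^2|\mathcal A|/\zeta^3)$ episodes and apply (7) with $\bar p_i=1$. With probability at least $1-1/T$, this gives estimates $\widetilde P_x$ whose entries are within a factor $1\pm1/(2L)$ of the truth, for all $x$. We condition on this event. The visit probabilities $\widetilde\mu_x^\pi$ computed from $\widetilde P_x$ are then within a factor two of $\mu^\pi_x$.

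From now on, for each pair $z$, let $\bar p_i=2\sup_x\widetilde P_x(i|z)+1/|\mathcal S|$. Each $P_x(i|z)$ is monotone in $\varphi(x)$, so its supremum occurs at one of the two ends of the range of $\varphi$. The probabilities sum to one at both ends. Hence $\sum_i\sup_xP_x(i|z)\le2$, and $\sum_i\bar p_i\le7$.

**The estimator.** Given $N$ visits to $z$, let $N_0$ be the largest power of two not exceeding $N$. If $N=0$ or $N_0<|\mathcal S|$, we use zero as the estimate and set the width to $b_{z,N}=1$.

Otherwise, we compute the reward estimate $\widehat r_x(z)$ and the intervals (7) from the first $N_0$ visits. Let $q=1+\lceil\kappa\sqrt{|\mathcal S|}\rceil$. For each successor $i$, place equally spaced points $\theta_{i,1},\dots,\theta_{i,q}$ in its interval, endpoints included. With $u$ ranging over $N_0<u\le N$, define
$$\Phi_i(x)=\big(\sigma(\varphi(x)\theta_{i,j})\big)_{j\le q},\qquad G_i=|\mathcal S|^{-2}\,\mathrm{Id}+\sum_u\Phi_i(x_u)\Phi_i(x_u)^\top,$$
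$$\beta_{u,i}=\Phi_i(x)^\top G_i^{-1}\Phi_i(x_u),\qquad d_i^2=\Phi_i(x)^\top G_i^{-1}\Phi_i(x),\qquad d^2=\sum_i\bar p_id_i^2.$$
For a $[0,1]$-valued function $f$ on the next layer, we estimate $P_xf=\sum_iP_x(i|z)f(i)$ by
$$\widehat P_xf=\sum_uf(s'_u)\,\beta_{u,s'_u}\,\mathbb I_{\{|\beta_{u,s'_u}|\le d\}},$$
clipped to $[0,1]$. Functions with values in $[0,L]$ are handled by scaling. The width is
$$b_{z,N}(x)=\min\big\{1,\ C\ell\big(\kappa N_0^{-1/2}+d\big)\big\}.$$

**Lemma 3.** (a) Fix $z,N,x$ and $f$. Suppose that, given the first $N_0$ visits and $x_{N_0+1},\dots,x_N$, the successors $s'_{N_0+1},\dots,s'_N$ are independent with laws $P_{x_u}(\cdot|z)$. Then, except with probability $\mathcal O(|\mathcal S|e^{-\ell})$, both $|\widehat P_xf-P_xf|$ and $|\widehat r_x(z)-r_x(z)|$ are at most $b_{z,N}(x)$.

(b) Every sequence of $N'\le T$ visits satisfies
$$\sum_{N<N'}b_{z,N}(x_{N+1})=\widetilde{\mathcal O}\big((\kappa+\sqrt q)\sqrt{N'}+|\mathcal S|q\big).$$

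*Proof.* (a) The reward bound was noted after (7). We may assume that $N_0\ge|\mathcal S|$ and that all the intervals contain their parameters. Then $N_0\bar p_i\ge1$. Choosing the grid point nearest to $\theta_*(i,z)$ gives a coordinate vector $e$ such that, for all $x'$,
$$|P_{x'}(i|z)-\Phi_i(x')^\top e|\le\epsilon_i,\qquad\text{where }\epsilon_i=12\ell\sqrt{\frac{\bar p_i}{|\mathcal S|N_0}}.$$
We also have $\sum_u\beta_{u,i}^2\le d_i^2$ and
$$\sum_u\beta_{u,i}\Phi_i(x_u)^\top e=\Phi_i(x)^\top e-|\mathcal S|^{-2}\Phi_i(x)^\top G_i^{-1}e.$$
There are fewer than $N_0$ indices $u$, so
$$\Big|\sum_u\beta_{u,i}P_{x_u}(i|z)-P_x(i|z)\Big|\le\epsilon_i\big(1+\sqrt{N_0}\,d_i\big)+\frac{d_i}{|\mathcal S|}.$$
Sum over $i$ and apply the Cauchy–Schwarz inequality, using $\sum_i\bar p_i\le7$ and $\bar p_i\ge1/|\mathcal S|$. The estimator without truncation has bias at most
$$12\ell\sqrt{7/N_0}+12\ell d+d.$$

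The second moments of its terms sum to at most $\sum_{u,i}\bar p_i\beta_{u,i}^2\le d^2$. Truncating at $d$ therefore adds bias at most $d$. By Bernstein's inequality, the truncated sum is within $3\ell d$ of its mean, except with probability $2e^{-\ell}$.

(b) Fewer than $2|\mathcal S|$ terms have the default width one. There are $\mathcal O(\log T)$ values of $N_0$, and the maps $\Phi_i$ are fixed for each of them. For fixed $N_0$ and $i$, the elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives
$$\sum_N\min(1,d_i^2)\le2q\log(1+T|\mathcal S|^2),$$
where $d_i$ is evaluated at $x_{N+1}$. So only $\widetilde{\mathcal O}(|\mathcal S|q)$ terms have $\max_id_i>1$. Over the remaining terms, $\sum d^2=\widetilde{\mathcal O}(q)$. The Cauchy–Schwarz inequality and $N_0>N/2$ complete the proof. ∎

**The algorithm.** After the warm-up, we proceed in epochs $k=1,2,\dots$. We maintain active action sets $\mathcal A_k(s,x)$, starting from $\mathcal A_1=\mathcal A$. A policy is *active* for $x$ if it uses only active actions.

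1. Epoch $k$ has $L$ phases of $2^k$ episodes each. Phase $l\in\{0,\dots,L-1\}$ starts with no data and records only the visits to layer $l$.
2. In episode $t$ of phase $l$, let $b_t(z,x)$ be the minimum of $b_{z,N}(x)$ over the visit counts $N$ reached so far. Play an active policy that maximizes $\sum_{z\in\mathcal S_l\times\mathcal A}\widetilde\mu^\pi_{x_t}(z)\,b_t(z,x_t)$.
3. At the end of the epoch, let $b(z,x)$ be the final minimum, and use the estimates that attain it. Starting from zero in layer $L$, define
$$Q^\pm(z)=\widehat r_x(z)+\widehat P_xV^\pm\pm2Lb(z,x),\qquad V^\pm(s)=\max_{a\in\mathcal A_k(s,x)}Q^\pm(s,a),$$
with $Q^\pm$ clipped to $[0,L]$.
4. Set $\mathcal A_{k+1}(s,x)=\{a\in\mathcal A_k(s,x):Q^+(s,a)\ge V^-(s)\}$. If this set is empty, keep the old one.

The active sets need only be computed for values of $x$ that occur.

*Proof of Theorem 2.* We first verify the hypothesis of Lemma 3(a). Within a phase, the successors at visits $N_0+1,\dots,N$ to a pair affect no decision before visit $2N_0$ to that pair. They may therefore be regarded as drawn after visit $N$, which gives the required independence. Given the earlier epochs, different phases are independent. The functions $V^\pm$ on layer $l+1$ depend only on later phases, so they are independent of phase $l$. A union bound shows that, for each fixed $x$, all estimates in step 3 are within their widths with probability $1-\mathcal O(1/T)$. The width for $V^\pm$ is $Lb$.

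On this event, induction over epochs and layers gives $Q^-\le Q^*\le Q^+$, so optimal actions remain active. Moreover,
$$Q^+(z)-Q^-(z)\le6Lb(z,x)+P_x(V^+-V^-).$$
Let $B_x(s)$ be the largest expected sum of $b(\cdot,x)$ from $s$ over policies active in epoch $k$. Backward induction gives $Q^+(s,a)-Q^-(s,a)\le6LB_x(s)$ for all active $a$. For $a\in\mathcal A_{k+1}(s,x)$, it follows that
$$V^*(s)-Q^*(s,a)\le(V^+-V^-)(s)+(Q^+-Q^-)(s,a)\le12LB_x(s).$$
The regret of a policy is the expected sum of these gaps along its path. In each layer, the expected value of $B_x$ under an active policy is at most $B_x(s_0)$. So every policy active in epoch $k+1$ has regret at most $12L^2B_x(s_0)$.

It remains to bound $\mathbb EB_x(s_0)$ for a fresh $x$. Let $t$ be any episode of phase $l$, and let $z_t$ be the pair it visits in layer $l$. The widths do not increase, $x_t$ is a fresh draw, and $\widetilde\mu$ is accurate within a factor two. Step 2 therefore ensures
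$$\mathbb E\max_{\pi\text{ active}}\sum_{z\in\mathcal S_l\times\mathcal A}\mu^\pi_x(z)\,b(z,x)\le4\,\mathbb E\,b_t(z_t,x_t).$$
Average over the phase and sum over $l$. Lemma 3(b) and the Cauchy–Schwarz inequality give
$$\mathbb EB_x(s_0)=2^{-k}\,\widetilde{\mathcal O}\Big((\kappa+\sqrt q)\sqrt{|\mathcal S||\mathcal A|L2^k}+|\mathcal S|^2|\mathcal A|q\Big).$$
Epoch $k+1$ has $L2^{k+1}$ episodes and occurs only if $L2^k\le T$. Summing over epochs, and adding the cost of the warm-up, the first epoch and the failure events, proves the bound.

If $\sigma$ is affine, take $q=2$. Then $P_{x'}(i|z)=\Phi_i(x')^\top e$ holds exactly for some probability vector $e$. Lemma 3 holds with $\epsilon_i=0$, and the same calculation gives the exponent $1/2$. ∎

## 8 Conclusions

We have shown that a single i.i.d. number of side information changes the optimal dependence of regret on the number of states. For $n=m=1$, the exponent $2$ of Abbasi-Yadkori and Neu (2014) can be lowered to $3/4$, but not below $0.7236$. It is useful to compare these results with earlier work.

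The closest is that of Modi and Tewari (2020), who study generalized linear models for the whole transition vector. Their upper bound is linear in $|\mathcal S|$ for well-conditioned links and bounded parameter matrices. Their lower bound, for linear and logit models, is $\Omega(L\sqrt{n|\mathcal S||\mathcal A|T})$. It places $n$ unrelated MDPs on orthogonal contexts, so it reduces to the ordinary rate when $n=1$. Levy et al. (2026) treat i.i.d. side information with a general finite class $\mathcal P$ of transition models. They show that the worst-case cost of unknown transitions is $L\sqrt{|\mathcal S||\mathcal A|T\log|\mathcal P|}$, up to logarithmic factors. Discretizing the present model gives exponent $3/2$ in their upper bound, and their lower bound uses classes designed for the purpose.

Several of our tools are borrowed. Hiding one good arm behind a tree is the standard route to lower bounds (Jaksch et al., 2010; Domingues et al., 2021). Priors with matching moments come from the estimation of nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011). The algorithm combines action elimination (Even-Dar et al., 2006), withholding outcomes to preserve independence (Auer, 2002), greedy designs for random contexts (Zanette et al., 2021), and the usual bias bound for misspecified regression (see Lattimore et al., 2020).

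Our results have limits. The link in Theorem 1 is known to the learner but depends on the problem sizes, including $T$. The theorem therefore constrains guarantees that depend on the link through its slope bounds, as that of Abbasi-Yadkori and Neu does. It makes no claim about one fixed smooth link as $T\to\infty$. Theorem 2 uses the i.i.d. assumption, and we have not optimized its dependence on $L$.

We have also not determined the exact exponent. If Lemma 1 held with some $\tau'\in[1/2,\tau)$ in place of $\tau$, our argument would give the exponent $\frac12+\frac1{2+4\tau'}$ for large $T$. The value $\tau'=1/2$ would match Theorem 2. Whether such curves exist is an interesting open problem.

## References

Y. Abbasi-Yadkori and G. Neu. Online learning in MDPs with side information. arXiv:1406.6812, 2014.

Y. Abbasi-Yadkori, D. Pál, and Cs. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

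P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research*, 3:397–422, 2002.

M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. In *ICML*, 2017.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39:1012–1041, 2011.

O. D. Domingues, P. Ménard, E. Kaufmann, and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. In *ALT*, 2021.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

G. D. Forney. *Concatenated Codes*. MIT Press, 1966.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11:1563–1600, 2010.

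W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10:363–377, 1964.

T. Lattimore, Cs. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*, 2020.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

O. Levy, A. Rosenberg, A. Cohen, and Y. Mansour. Towards minimax optimal regret bounds for stochastic contextual MDPs. arXiv:2612.39355, 2026.

A. Modi and A. Tewari. No-regret exploration in contextual reinforcement learning. In *UAI*, 2020.

A. Zanette, K. Dong, J. Lee, and E. Brunskill. Design of experiments for stochastic contextual linear bandits. In *NeurIPS*, 2021.
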